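# Exact coverage of credible sets in the stochastic block model with an unknown number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planted multi-section model with at most $L$ classes, whose number and sizes are unknown. Existing results turn credible sets of a fixed level into confidence sets by assuming exact recovery, or else by enlarging them with a Hamming ball. We show that highest posterior sets need neither, if the prior is flat in the class sizes. Below the exact recovery threshold, the logarithm of the posterior mass function satisfies a Bernstein–von Mises theorem. Consequently, coverage converges to the credible level, and the sets have the smallest possible log-cardinality to first order. If near-ties are included, coverage is bounded below uniformly as soon as the signal strength exceeds a multiple of $L\log L$. The earlier requirement for unenlarged sets was of order $L^3\log n$. With a uniform prior on the partitions, coverage can instead tend to zero.

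## 1 Uncertainty about communities

A division of a network into communities is an estimate, and it should come with a statement of its accuracy. This matters most in sparse networks, where many vertices have too few edges to be classified with certainty. A posterior distribution offers such a statement: list the most probable partitions until they carry 95% of the mass. Does the list contain the true partition 95% of the time? In models of growing dimension, the answer to this kind of question is often negative (Freedman, 1999).

We study the question in the stochastic block model of Holland, Laskey and Leinhardt (1983). Point estimation in this model is well understood. Abbe and Sandon (2015) found the exact recovery threshold, and Zhang and Zhou (2016) found the minimax misclassification rate. Liu, Wang and Yue (2026) give a recent optimal algorithm. Posterior consistency with an unknown number of classes is treated by Geng, Bhattacharya and Pati (2019) and by Jiang and Tokdar (2021).

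The closest work is that of van Waaij and Kleijn (2020), henceforth WK. Let $\Lambda$ be $n$ times the Rényi divergence of order $1/2$ between the two edge distributions. WK show that credible sets are confidence sets when $\Lambda$ exceeds a multiple of $L^3\log n$. In that case the posterior concentrates on one point. For sparser graphs, they enlarge the credible set by a posterior contraction radius. Kleijn and van Waaij (2025) sharpen both results for two classes of unknown sizes. For two equal classes, Kleijn and van Waaij (2023) also avoid enlargement by letting the credible level tend to one exponentially fast. In all these results the coverage tends to one, and we know of no result that matches it to a fixed credible level.

If the class sizes were known, matching would follow from the classical invariance argument (Hora and Buehler, 1966). With unknown sizes, that argument no longer applies, and its conclusion can fail for the priors of WK.

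**Outline of the results.** We use a prior that is flat in the class sizes, and assume $\Lambda\ge C_0L\log L$. Let $J$ be the Chernoff exponent for classifying one vertex, so that the exact recovery threshold lies at $J\approx\log n$. Our main result, Theorem 5.1, states that the highest posterior set $H_\alpha$ of level $1-\alpha$ satisfies

$$
\big|P_{\theta_0}(\theta_0\in H_\alpha)-(1-\alpha)\big|\le \Lambda^C\max(e^{-J},e^J/n)^{1/16}.
$$

It also states that the set $H_\alpha^+$, which includes near-ties, satisfies

$$
P_{\theta_0}(\theta_0\in H_\alpha^+)\ge1-\alpha-e^{-c\Lambda/L}-Cn^{-c}
$$

below, at and above the threshold. Theorem 5.2 shows that the sets have optimal size below the threshold. Proposition 5.6 shows that the choice of prior matters.

Like WK, we take the edge probabilities to be known. Unlike them, we assume a bounded odds ratio and do not compute the constants. For bounded degrees, our error bound is exponentially small in $\Lambda/L$, but it does not vanish with $n$.

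Section 2 describes the model, Section 3 localises the posterior, and Section 4 proves the Bernstein–von Mises theorem. Section 5 treats coverage. Technical proofs are in Appendices A and B.

## 2 The stochastic block model

Fix integers $n$ and $L\ge2$. Let $\Theta$ be the set of partitions of $[n]$ in which every class has at least $n/L$ vertices. Let $\Theta^\circ$ be the subset in which every class has at least $2n/L$ vertices. The prior lives on $\Theta$, and the true partition $\theta_0$ lies in $\Theta^\circ$. For $L=3L_n$, the set $\Theta^\circ$ contains the models with at most $L_n$ classes in the examples of WK. We do not need their assumption that different numbers of classes have separated ranges of sizes.

Under $P_\theta$, the edge indicators $X_{ij}$, $i<j$, are independent. They have mean $p\in(0,1)$ within classes and mean $q\in(0,1)$ between classes. Put

$$
\lambda=\log\frac{p(1-q)}{q(1-p)},\qquad Y_{ij}=X_{ij}\log\frac pq+(1-X_{ij})\log\frac{1-p}{1-q},
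$$

$$
\psi(t)=\log\big(p^tq^{1-t}+(1-p)^t(1-q)^{1-t}\big),\qquad I=-2\psi(1/2),\qquad \Lambda=nI.
$$

**Assumption 2.1.** We have $0<|\lambda|\le K$ and $\Lambda\ge C_0L\log L$, where $C_0=C_0(K)$ is sufficiently large.

**Assumption 2.2.** A partition in $\Theta$ with class sizes $m_1,\dots,m_\ell$ has prior mass $w_\ell\prod_a m_a!$. The weights are positive and satisfy $w_\ell/w_{\ell'}\le e^{n/L}$.

Both assumptions are in force unless stated otherwise.

**Example 2.3 (Priors).** One may take $w_\ell$ constant. Alternatively, draw $\ell$ uniformly from its possible values, then an allowed vector $(m_1,\dots,m_\ell)$ uniformly, and then a labelling with these sizes uniformly. In this case $w_\ell/w_{\ell'}\le n^{2L}$, so Assumption 2.2 holds if $2L^2\log n\le n$. □

The posterior mass $\Pi(\theta\mid X)$ is proportional to $w_\ell e^{S(\theta)}$, where

$$
S(\theta)=\sum_{i<j\text{ in the same class}}Y_{ij}+\sum_a\log m_a!.
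$$

**Definition 2.4.** For $\alpha\in(0,1)$, let $c_\alpha$ be the largest number such that
$$H_\alpha=\{\theta:\Pi(\theta\mid X)\ge c_\alpha\}$$
has posterior mass at least $1-\alpha$. With $\zeta=n^{-1/10}$, put

$$
H_\alpha^-=\{\theta:\Pi(\theta\mid X)>c_\alpha\},\qquad H_\alpha^+=\{\theta:\Pi(\theta\mid X)\ge e^{-\zeta}c_\alpha\}.
$$

If $\theta_0$ has $k\ge2$ classes with sizes $m^0=(m_1^0,\dots,m_k^0)$, define

$$
J=\min_{a\ne b}\max_{0\le t\le1}\big\{-m_a^0\psi(1-t)-m_b^0\psi(t)\big\},\qquad \eta=\max(e^{-J},e^J/n).
$$

Then $2\Lambda/L\le J\le C\Lambda$. For equal classes, $J=\Lambda/k$.

**Conventions.** Constants $c,C>0$ depend only on $K$. We write $A\lesssim B$ for $A\le\Lambda^CB$, so this notation absorbs constants and powers of $k$, $L$ and $\Lambda$. These exponents do not depend on $C_0$, which is chosen last. By enlarging $C_0$, we can make $\log\Lambda$ an arbitrarily small multiple of $\Lambda/L$.

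The symbols $P$ and $E$ refer to $\theta_0$. For vectors, $|\cdot|$ is the maximum norm. The integral of $f$ under a measure $\mu$ is written $\mu(f)$ or $\mu f$.

## 3 Selection of the number of classes

We begin with a Hellinger union bound of the kind used by WK and by Zhang and Zhou. Let $\theta$ be any partition with at most $L$ classes. Let $d(\theta)$ be the least Hamming distance between labellings in $[L]^n$ that represent $\theta$ and $\theta_0$.

**Proposition 3.1.** *For every $\theta_0\in\Theta$ and $d\ge1$,*

$$
E\sum_{\theta:\,d(\theta)=d}e^{d+(S(\theta)-S(\theta_0))/2}\le\Big(e^3L^2\frac nd\,e^{-\Lambda/(8L)}\Big)^d.
$$

*Proof.* Match a class $A$ of $\theta_0$ with a class $B$ of $\theta$ if $A\cap B$ contains more than half of each. This defines a partial matching, so at least $d$ vertices lie in unmatched intersections $A\cap B$.

For such an intersection, either $|A\setminus B|\ge|A|/2$ or $|B\setminus A|\ge|A\cap B|>|A|/2$. Hence at least $nd/(4L)$ pairs have different edge probabilities under $\theta$ and $\theta_0$. Each contributes a factor $e^{-I/2}$ to the expected square root of the likelihood ratio.

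Since $m!/(m-j)!\ge(m/e)^j$, moving $d$ vertices multiplies $\prod_am_a!$ by at most $(eL)^d$. Finally, the sum has at most $(enL/d)^d$ terms. □

If $\theta\in\Theta$ has a different number of classes than $\theta_0$, then $d(\theta)\ge n/L$. Thus, for all $\theta\in\Theta$,

$$
\Pi(\theta\mid X)/\Pi(\theta_0\mid X)\le e^{d(\theta)+S(\theta)-S(\theta_0)}.\tag{3.1}
$$

### 3.1 Localisation

Let $\theta_0\in\Theta^\circ$ have $k\ge2$ classes, and represent it by $z_0\in[k]^n$. Fix $\varepsilon\ge e^{-J}$, put $N=n\varepsilon$, and suppose that

$$
\eta=\max(\varepsilon,1/N)\le\Lambda^{-C_1}.\tag{3.2}
$$

We take $\varepsilon=e^{-J}$ except in the proof of Theorem 5.1(ii). Corollary 3.2 and the lemmas of Section 4 and Appendix A assume (3.2). Their exponents do not depend on $C_1$, and $C_1=C_1(K)$ is chosen large in comparison with them.

Put $R=2\lfloor n/\Lambda^2\rfloor$. Then $\sqrt n\le R\le n/(10L)$ and $IR\le2/\Lambda$. Write $m(z)$ for the vector of class sizes and $B(z,s)$ for the Hamming ball in $[k]^n$. Let

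$$
\mathcal A=\{z\in[k]^n:|m(z)-m^0|\le R\}.
$$

Let $\nu$ be the probability measure on all of $[k]^n$ proportional to $e^S$. For $\tau=(\beta,v)$, where $1\le\beta\le2$ and $v$ is zero or a coordinate vector $e_a$, put

$$
S_\tau(z)=\beta S(z)+v\cdot m(z),\qquad Z_\tau(z)=\sum_{y\in B(z,R)}e^{S_\tau(y)}.
$$

**Corollary 3.2.** *For each $z\in\mathcal A$ there is an event $\mathcal G_z$, with $P_z(\mathcal G_z^c)\le e^{-R}$, on which the following hold.*

1. *The laws on partitions induced by $\Pi(\cdot\mid X)$, by $\nu$, and by $\nu$ conditioned on any set between $B(z,R/2)$ and $B(z,2R)$ are within total variation distance $Ce^{-R}$ of each other. Moreover, $\nu(B(z,R/2))\ge1/(2\,k!)$.*
2. *For all $\tau$ and all $y\in B(z,R/2)$, we have $|\log Z_\tau(y)-\log Z_\tau(z)|\le e^{-R}$.*

*Proof.* Apply Proposition 3.1 with centre $z$. The sum over $d>R/2$ has expectation at most $e^{-2R}$. Let $\mathcal G_z$ be the event that this sum is at most $e^{-R}$. On that event all its terms have $S(\theta)\le S(z)$, so the bound persists when the factor $1/2$ is replaced by $\beta$.

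Distinct elements of $B(z,2R)$ represent distinct members of $\Theta$, and on this ball $d$ equals the Hamming distance to $z$. A partition with $d\le R/2$ that lies in $\Theta$, or is represented in $[k]^n$, has exactly $k$ classes. It has one representative in $B(z,R/2)$ and $k!$ representatives in $[k]^n$. No partition has more than $k!$. Together with (3.1), this proves the first claim.

The second claim follows from $B(z,R/2)\subseteq B(y,R)\subseteq B(z,2R)$ and the fact that moving $d$ vertices changes $v\cdot m$ by at most $d$. □

In particular, the posterior selects the number of classes. Below, *negligible* means of size $O(n^Ce^{-R})$.

## 4 Posterior fluctuations around the parameter

Let $h(X)$ be the Shannon entropy of the posterior, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *Let $\theta_0\in\Theta^\circ$ have at least two classes. There is a non-random $V>0$ such that*
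$$T(\theta)=\frac{\log\Pi(\theta\mid X)+h(X)}{\sqrt V}$$
*satisfies*

$$
\sup_t\big|P(T(\theta_0)\le t)-\Phi(t)\big|+E\sup_t\big|\Pi(T\le t\mid X)-\Phi(t)\big|\le\Lambda^C\eta^{1/8}.
$$

The proof writes $S$ as a conditionally centred sum $W$, plus a term that depends essentially on the graph alone, plus a remainder. We control the remainder under each sampling law and transfer this control to the posterior. We then prove normality of $W$ under both laws.

### 4.1 Local fields

Let $z^{i\to b}$ be the labelling $z$ with vertex $i$ moved to class $b$. For $a=z_i\ne b$, the *field* of $i$ is

$$
x_i(b)=S(z^{i\to b})-S(z)=\sum_{j:z_j=b}Y_{ij}-\sum_{j\ne i:z_j=a}Y_{ij}+\log\frac{m_b+1}{m_a}.
$$

We put $x_i(a)=0$. Define

$$
\phi_\tau(x_i)=\log\sum_be^{\beta x_i(b)+v_b-v_a},\qquad \mu_i^0(b)=e^{\beta x_i(b)+v_b-v_a-\phi_\tau(x_i)},
$$

$$
\Psi_\tau(z)=\log Z_\tau(z)-S_\tau(z),\qquad F_\tau(z)=\Psi_\tau(z)-\sum_i\phi_\tau(x_i).
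$$

For $\tau=(1,0)$, the measure $\mu_i^0$ is the conditional law under $\nu$ of the $i$th label given the others. For this $\tau$, set

$$
\xi_i=\xi(x_i)=-\sum_bx_i(b)\mu_i^0(b)=\log\mu_i^0(z_i)-\sum_b\mu_i^0(b)\log\mu_i^0(b).\tag{4.1}
$$

Put $W(z)=\sum_i\xi_i$. At $z=z_0$, define

$$
V=E\sum_i\xi_i^2,\qquad h_0=E\sum_i\phi_{(1,0)}(x_i).
$$

We dominate these functions by

$$
u_i=u(x_i)=\sum_{b\ne z_i}(1+|x_i(b)|)^3\min(1,e^{x_i(b)}),\qquad U=N+\sum_i(u_i+u_i^2).
$$

The function $\log u$ is $4$-Lipschitz. Call a function of $(x_i(b))_{b\ne z_i}$ *admissible* if it and its first and second partial derivatives are $\lesssim u$ in absolute value. It may also depend on $z_i$.

The functions $\phi_\tau$, $\xi$, $\xi^2$ and $\partial_\beta^2\phi_\tau$ are admissible, and $|\xi|^3\lesssim u$. To see this, note that $\phi_\tau\le Cu$ and $\mu_i^0(b)\le e\min(1,e^{x_i(b)})$. Every other expression involved is a sum of $\lesssim1$ non-empty products of factors $x_i(b)^j\mu_i^0(b)$, with $b\ne z_i$ and with the exponents $j$ summing to at most three. Each product is at most $Cu$ in absolute value, as one sees by selecting the factor with the largest $|x_i(b)|$.

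In the rest of the paper, $r$ is the least power of two with $r\ge\Lambda^2$. The norm $\|\cdot\|_s$ of a quantity evaluated at $z$ is taken under $P_z$. The next two lemmas are proved in Appendix A.

**Lemma 4.2.** *Let $z,z'\in\mathcal A$, let $\phi$ be admissible, and put $A(z)=\sum_i\phi(x_i)$.*

1. *$E_zu_i\lesssim\varepsilon$ and $\|U\|_{8r}\lesssim N$.*
2. *$\|A-E_zA\|_{2r}\lesssim\sqrt N$ and $|E_zA(z)-E_{z'}A(z')|\lesssim\varepsilon|m(z)-m(z')|$.*
3. *$|EW(z_0)|\lesssim\varepsilon$.*
4. *If $\varepsilon=e^{-J}$, then $N\lesssim V\lesssim N$ and $N\lesssim h_0\lesssim N$.*

**Lemma 4.3.** *For all $\tau$ and all $z,z'\in\mathcal A$,*

$$
\|F_\tau\|_{2r}\lesssim N\eta,\qquad\|F_\tau-E_zF_\tau\|_{2r}\lesssim\sqrt{N\eta},
$$

$$
|E_zF_\tau(z)-E_{z'}F_\tau(z')|\lesssim\sqrt\varepsilon\,|m(z)-m(z')|.
$$

### 4.2 From the sampling law to the posterior

Let $\nu_*$ be $\nu$ conditioned on $B(z_0,R/2)$. Call $f(X,z)$ *invariant* if it is unchanged when the vertices of $X$ and $z$ are permuted simultaneously.

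**Lemma 4.4.** *There is an event $\mathcal G\subseteq\mathcal G_{z_0}$ with $P(\mathcal G^c)\lesssim\varepsilon$ such that every invariant $f\ge0$ satisfies*

$$
E[1_{\mathcal G}\nu_*f]\le C\max_{z\in\mathcal A}\|f(\cdot,z)\|_{2r}.\tag{4.2}
$$

*Moreover, $E[1_{\mathcal G}\nu_*|m-m^0|]\lesssim\sqrt N$.*

*Proof.* Let $p_z$ be the likelihood, and let $\bar p_m$ be its average over the labellings with sizes $m$. Then

$$
\nu(z)\sum_m\bar p_m=p_z\Big/\binom n{m(z)}.\tag{4.3}
$$

*Nearby size vectors are indistinguishable.* For $z\in\mathcal A$ and $z_i=a\ne b$, put $\mathcal L_i=p_{z^{i\to b}}/p_z$. By Lemma B.1, $E_z\mathcal L_i^2\le e^{C\Lambda}$. Two such ratios share only one edge, so $E_z\mathcal L_i\mathcal L_j\le e^{CI}$. Therefore

$$
\sum_X|\bar p_{m-e_a+e_b}-\bar p_m|\le E_z\Big|\frac1{m_a}\sum_{i:z_i=a}\mathcal L_i-1\Big|\le\frac{e^{C\Lambda}}{\sqrt n}.
$$

Let $\mathcal M$ consist of the size vectors with $|m_a-m_a^0|\le s$ for $a<k$, where $s=\sqrt n\,e^{-C'\Lambda}$. Then $|\mathcal M|\ge s^{k-1}$, and each element is reached from $m^0$ in at most $ks$ moves. If $C'$ is large, each $\bar p_m$ with $m\in\mathcal M$ is within total variation distance $\varepsilon$ of $\bar p_{m^0}$. Hence the event

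$$
\mathcal G'=\Big\{\bar p_{m^0}\le\frac2{|\mathcal M|}\sum_{m\in\mathcal M}\bar p_m\Big\}
$$

has probability at least $1-2\varepsilon$ under $\bar p_{m^0}$. It is invariant, so it has the same probability under $P$.

*Distant size vectors are distinguishable.* Define the vector $M(z)$ by

$$
M_a(z)=\log\frac{Z_{(1,e_a)}(z)}{Z_{(1,0)}(z)}=m_a(z)+\Psi_{(1,e_a)}(z)-\Psi_{(1,0)}(z).
$$

Its mean under $P_z$ depends only on $m=m(z)$, and we call it $\bar M(m)$. Lemmas 4.2 and 4.3 and (3.2) give, on $\mathcal A$,

$$
\big\|\,|M-\bar M(m)|\,\big\|_{2r}\lesssim\sqrt N,\qquad|\bar M(m)-\bar M(m^0)|\ge|m-m^0|/2.\tag{4.4}
$$

Let $\mathcal E_z=\{|M(z)-\bar M(m^0)|\le\sqrt n\}$. If $|m-m^0|\ge4\sqrt n$, Markov's inequality gives
$$P_z(\mathcal E_z)\le(\sqrt n/|m-m^0|)^{2r}.$$
Choose one labelling $z_m$ for each size vector occurring in $\mathcal A$. Since $r\ge k$, summation over dyadic shells yields

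$$
\sum_mP_{z_m}(\mathcal E_{z_m})^{1/2}\le(C\sqrt n)^{k-1}.
$$

*The transfer.* Put
$$\mathcal G=\mathcal G_{z_0}\cap\mathcal G'\cap\{|M(z_0)-\bar M(m^0)|\le\sqrt n-1\}.$$
By (4.4), $P(\mathcal G^c)\lesssim\varepsilon$. On $\mathcal G$, Corollary 3.2 shows that $\mathcal E_z$ holds for every $z\in B(z_0,R/2)$, and that $\nu_*\le2\,k!\,\nu$. Thus

$$
1_{\mathcal G}(\nu_*f)^r\le2\,k!\,1_{\mathcal G'}\sum_{z\in\mathcal A}\nu(z)f(X,z)^r1_{\mathcal E_z}.
$$

The right side is invariant, so we may take its expectation under $\bar p_{m^0}$. The definition of $\mathcal G'$, identity (4.3) and the Cauchy–Schwarz inequality bound that expectation by

$$
\frac{4\,k!}{|\mathcal M|}\sum_mE_{z_m}\big[f(X,z_m)^r1_{\mathcal E_{z_m}}\big]\le e^{C\Lambda^2}\max_{z\in\mathcal A}\|f(\cdot,z)\|_{2r}^r.
$$

Taking $r$th roots proves (4.2).

For the last claim, apply (4.2) to $f=|M(z)-\bar M(m(z))|$. Then use (4.4) and the bound $|M(z)-M(z_0)|\le2e^{-R}$ on $B(z_0,R/2)$. □

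### 4.3 Proof of Theorem 4.1

Take $\varepsilon=e^{-J}$. We may assume (3.2), since the theorem is otherwise trivial for large $C$.

*Step 1: replacing $S$ by $W$.* Put $\delta=\eta^{1/4}$ and

$$
\mathcal R(z)=W(z)+\delta^{-1}\big(\Psi_{(1+\delta,0)}(z)-\Psi_{(1,0)}(z)\big).
$$

The definition of $\Psi_\tau$ gives the identity

$$
S(z)=\delta^{-1}\log\frac{Z_{(1+\delta,0)}(z)}{Z_{(1,0)}(z)}+W(z)-\mathcal R(z).
$$

On $\mathcal G$, the first term on the right is constant over $B(z_0,R/2)$, up to a negligible error.

Since $\xi=-\partial_\beta\phi_{(\beta,0)}|_{\beta=1}$, Taylor's formula with integral remainder gives an admissible $\chi$ such that

$$
\mathcal R=\delta^{-1}(F_{(1+\delta,0)}-F_{(1,0)})+\delta\sum_i\chi(x_i).
$$

By Lemmas 4.2 and 4.3,

$$
\|\mathcal R-E_z\mathcal R\|_{2r}\lesssim\delta\sqrt N,\qquad|E_z\mathcal R(z)-E\mathcal R(z_0)|\lesssim\delta|m(z)-m^0|.
$$

Write $\mathcal D(z)=S(z)-S(z_0)-W(z)+W(z_0)$. The two parts of Lemma 4.4 now give

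$$
E[1_{\mathcal G}\nu_*|\mathcal D|]\lesssim\eta^{1/4}\sqrt N.\tag{4.5}
$$

*Step 2: deleting a vertex.* Let $x_j^{(i)}$ be the fields after vertex $i$ is deleted from both the graph and the labelling. For $z\in\mathcal A$,

$$
x_j(b)-x_j^{(i)}(b)=Y_{ij}(1_{z_i=b}-1_{z_i=z_j})+O(L/n),\tag{4.6}
$$

where the error term does not depend on the graph. Put
$$W^{(i)}=\sum_{j\ne i}\xi(x_j^{(i)}),\qquad\kappa_i=W-\xi_i-W^{(i)}.$$

Let $\omega$ be a regular weight in the sense of Appendix B. Apply Lemma B.2(2) to the edges at $i$, using (4.6) and the admissibility of $\xi$. Under the weighted law, the second moment of $\kappa_i$ given all other edges is

$$
\lesssim\frac1n\sum_{j\ne i}u(x_j^{(i)})^2+\frac1{n^2}\Big(\sum_{j\ne i}u(x_j^{(i)})\Big)^2\le\frac{CU^2}{nN}.
$$

Here we used $u(x_j^{(i)})\le Cu_j$, $U\ge N$ and $N\le n$. Consequently,

$$
E[\omega\kappa_i^2]\lesssim E[\omega U^2]/(nN).\tag{4.7}
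$$

The weight $\omega=\nu_*(z)u_i/U^3$ is regular. Summing (4.7) over $i$ and $z\in B(z_0,R/2)$ gives
$$E\nu_*\Big(\sum_iu_i\kappa_i^2/U^3\Big)\lesssim\frac1{nN}.$$
Also,
$$\sum_iu_i|\kappa_i|\le U^2\Big(\sum_iu_i\kappa_i^2/U^3\Big)^{1/2}.$$
By Cauchy–Schwarz and (4.2) with $f=U^4$, it follows that

$$
E\Big[1_{\mathcal G}\nu_*\sum_i|\xi_i\kappa_i|\Big]\lesssim N\sqrt\varepsilon.
$$

Now consider

$$
\Xi(z)=\Big|\frac1V\sum_i\xi_i^2-1\Big|+\frac1{V^{3/2}}\sum_i|\xi_i|^3+\frac1V\sum_i|\xi_i\kappa_i|.
$$

By Lemmas 4.2 and 4.4, the first two terms contribute $\lesssim N^{-1/2}$ to $E[1_{\mathcal G}\nu_*\Xi]$. The same calculations apply with a point mass at $z_0$ in place of $\nu_*$, and then need no transfer. Hence

$$
E[1_{\mathcal G}\nu_*\Xi]+E\,\Xi(z_0)\lesssim\sqrt\eta.\tag{4.8}
$$

*Step 3: normality of $W$.* We use Stein's method for conditionally centred sums, in the spirit of Comets and Janžura (1998). The Wasserstein distance from the law of a variable $w$ to $N(0,1)$ is at most the supremum of $|E[f'(w)-wf(w)]|$ over $f$ with $\|f\|_\infty,\|f'\|_\infty,\|f''\|_\infty\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4).

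For $w=W/\sqrt V$, Taylor's formula gives

$$
\Big|wf(w)-f'(w)-\frac1{\sqrt V}\sum_i\xi_if\big(W^{(i)}/\sqrt V\big)\Big|\le2\,\Xi.
$$

Under $\nu$, the sum has mean zero. Indeed, $W^{(i)}$ does not depend on $z_i$, and $\xi_i$ is conditionally centred by (4.1). The sum is a function of the partition and is bounded by $n^C$. Its mean under $\nu_*$ is therefore negligible on $\mathcal G$.

Under $P$, with $z=z_0$, the variables $\xi_i$ and $W^{(i)}$ are independent. Replacing each $Ef(W^{(i)}/\sqrt V)$ by $Ef(w)$, we bound the absolute mean of the normalised sum by

$$
\frac{2|EW|}{\sqrt V}+\frac2V\sum_i|E\xi_i|\,E(|\xi_i|+|\kappa_i|)\lesssim\sqrt\varepsilon.
$$

This uses Lemma 4.2 and (4.7) with $\omega=1$.

By (4.8), the sampling law of $w(z_0)$ is within Wasserstein distance $\lesssim\sqrt\eta$ of $N(0,1)$. The same bound holds for the law of $w$ under $\nu_*$, in expectation on $\mathcal G$. In particular, $E[1_{\mathcal G}|\nu_*w|]\lesssim\sqrt\eta$.

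*Step 4: conclusion.* We always have $|\log\Pi(\theta\mid X)|\le Cn^2$. By Corollary 3.2, on $\mathcal G$ and for $z\in B(z_0,R/2)$, the quantity $\sqrt V\,T(z)$ differs negligibly from

$$
S(z)-\nu_*S=W(z)-\nu_*W+\mathcal D(z)-\nu_*\mathcal D.
$$

Since $\mathcal D(z_0)=0$, bound (4.5) gives

$$
E\big[1_{\mathcal G}\big(\nu_*|T-w|+|T(z_0)-w(z_0)|\big)\big]\lesssim\eta^{1/4}.
$$

The Kolmogorov distance to $N(0,1)$ is at most twice the square root of the Wasserstein distance. Together with $P(\mathcal G^c)\lesssim\varepsilon$, this proves the theorem. □

## 5 Coverage of credible sets with examples

**Theorem 5.1.** *Under Assumptions 2.1 and 2.2, the following hold for every $\theta_0\in\Theta^\circ$ and every $\alpha\in(0,1)$.*

*(i) If $\theta_0$ has at least two classes, then every set $H(X)$ with $H_\alpha^-\subseteq H\subseteq H_\alpha^+$ satisfies*

$$
\big|P_{\theta_0}(\theta_0\in H)-(1-\alpha)\big|\le\Lambda^C\max(e^{-J},e^J/n)^{1/16}.
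$$

*(ii) For any number of classes,*

$$
P_{\theta_0}(\theta_0\in H_\alpha^+)\ge1-\alpha-e^{-c\Lambda/L}-Cn^{-c}.
$$

*Proof of (i).* We may again assume (3.2). By Definition 2.4,

$$
\Pi\big(T>T(\theta_0)+\zeta/\sqrt V\mid X\big)\ge1-\alpha\ \Longrightarrow\ \theta_0\notin H\ \Longrightarrow\ \Pi\big(T\ge T(\theta_0)\mid X\big)\ge1-\alpha.
$$

Apply Theorem 4.1 and Markov's inequality, and note that $V^{-1/2}\lesssim\sqrt\eta$. Outside an event of probability $\lesssim\eta^{1/16}$, both posterior probabilities differ from $1-\Phi(T(\theta_0))$ by $\lesssim\eta^{1/16}$. The law of $\Phi(T(\theta_0))$ is within Kolmogorov distance $\lesssim\eta^{1/8}$ of the uniform law, which proves (i).

*Proof of (ii).* If $\theta_0\notin H_\alpha^+$, some partition has larger posterior mass than $\theta_0$. By (3.1), one of the terms in Proposition 3.1 is then at least one. If $\Lambda\ge64L\log n$, this has probability at most $C/n$. If $\theta_0$ has one class, only $d\ge n/L$ can occur, and the probability is at most $e^{-c\Lambda/L}$.

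We may therefore assume that $k\ge2$, that $\Lambda<64L\log n$, and that $n$ is large. Then $L\le n^{64/C_0}$ and $\Lambda\le n^{65/C_0}$. So each factor $\Lambda^C$ is bounded by as small a power of $n$ as we wish. If $ne^{-J}>n^{1/10}$, the claim follows from (i).

Otherwise take $N=n^{1/10}$ and $\varepsilon=n^{-9/10}$, so that (3.2) holds. We compare $P$ with a Bayesian mixture, under which coverage is automatic. Put $f(t)=\min(1,t^+/\zeta)$ and

$$
\mathcal U(z)=\mu\big(f(S-S(z))\big),\qquad\text{where }\mu=\nu(\cdot\mid B(z,R)).\tag{5.1}
$$

On $\mathcal G_{z_0}$, the event $\theta_0\notin H_\alpha^+$ implies $\mathcal U(z_0)\ge1-\alpha-Ce^{-R}$.

Let $\mathcal M_j$ be the set of size vectors within distance $jn^{3/20}$ of some permutation of $m^0$, for $0\le j\le\lceil n^{1/20}\rceil$. These sets are nested and have between $1$ and $n^k$ elements. So for some $j\ge1$,

$$
|\mathcal M_{j-1}|/|\mathcal M_j|\ge1-kn^{-1/20}\log n.
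$$

Draw $m$ uniformly from $\mathcal M_j$, then $z$ uniformly with sizes $m$, and then $X$ from $P_z$. Call this law $P'$. Up to the names of the labels, $z$ lies in $\mathcal A$. Given $X$, the law of $z$ is $\nu'=\nu(\cdot\mid m\in\mathcal M_j)$. Hence the rank $\mathcal U'=\nu'(S>S(z))$ satisfies
$$P'(\mathcal U'\ge1-t)\le t\qquad\text{for all }t>0.$$

On $\mathcal G_z$ we have $\mathcal U\le\mathcal U'+\nu(m\notin\mathcal M_j)+Ce^{-R}$. If $m(z)\in\mathcal M_{j-1}$, leaving $\mathcal M_j$ requires moving more than $n^{3/20}$ vertices. By (A.3) and Corollary 3.2, the expected $\nu$-probability of this is $\lesssim Nn^{-3/20}$. Thus

$$
E'(\mathcal U-\mathcal U')^+\lesssim n^{-1/20}\log n.
$$

By Lemma A.1, the Wasserstein distance between the laws of $\mathcal U$ under $P$ and $P'$ is $\lesssim n^{1/5}\sqrt\varepsilon/\zeta=n^{-3/20}$. With $\gamma=n^{-1/40}$, two applications of Markov's inequality give

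$$
P(\mathcal U(z_0)\ge1-\alpha-\gamma)\le\alpha+3\gamma+\Lambda^Cn^{-1/40}\log n.
$$

This proves (ii). □

### 5.1 The size of credible sets

**Theorem 5.2.** *There is a constant $C_2=C_2(K)$ with the following property. Fix $\alpha,\gamma\in(0,1)$. Consider a sequence of models and partitions $\theta_0\in\Theta^\circ$, with at least two classes, such that $\Lambda^{C_2}\eta\to0$. Then eventually $\Lambda^{-C}\le h_0/(ne^{-J})\le\Lambda^C$, and*

$$
\log|H_\alpha|/h_0\to1,\qquad\log|H_\alpha^+|/h_0\to1
$$

*in probability.*

*Let $O$ be the set of partitions with the same class sizes as $\theta_0$. Any set $\mathcal C(X)$ with coverage at least $1-\alpha$ on $O$ satisfies*

$$
\frac1{|O|}\sum_{\theta\in O}P_\theta\big(\log|\mathcal C|\ge(1-\gamma)h_0\big)\ge1-\alpha-o(1).
$$

*Proof.* The bounds on $h_0$ are Lemma 4.2(4). By Corollary 3.2 and Lemmas 4.2 and 4.3,

$$
-\log\Pi(\theta_0\mid X)=\Psi_{(1,0)}(z_0)+o_P(1)=h_0(1+o_P(1)).\tag{5.2}
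$$

Since $\sqrt V=o(h_0)$, Theorem 4.1 shows that posterior mass $1-o_P(1)$ lies on partitions of individual mass $e^{-h_0(1+o(1))}$. Therefore $c_\alpha=e^{-h_0(1+o_P(1))}$, and $H_\alpha$ contains at least $e^{h_0(1-o_P(1))}$ partitions. The inequality $|H_\alpha^+|\le e^\zeta/c_\alpha$ completes the first claim.

Now draw $\theta$ uniformly from $O$, and $X$ from $P_\theta$. The conditional probability of $\theta$ given $X$ is $\Pi(\theta\mid X)/\Pi(O\mid X)$. By (4.3), $\nu(m=m^0)=\bar p_{m^0}/\sum_m\bar p_m$, and this exceeds $n^{-2k}$ with probability at least $1-1/n$. By Corollary 3.2, $\Pi(O\mid X)\ge n^{-2k}/2$ with probability tending to one.

We have $k\log n=k(J+\log N)=o(h_0)$. By (5.2), the conditional probability of $\theta$ is therefore at most $e^{-(1-\gamma/2)h_0}$, with probability tending to one. Hence

$$
\Pr\big(\theta\in\mathcal C,\ |\mathcal C|<e^{(1-\gamma)h_0}\big)\le e^{-\gamma h_0/2}+o(1).\qquad\Box
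$$

By (5.2), removing $\theta_0$ from a set changes its posterior mass by $o_P(1)$. So in this regime no coverage theorem can hold for *all* credible sets.

### 5.2 Examples: coverage in the three phases

**Example 5.3 (Dense phase).** Fix $p\ne q$ and take $w_\ell$ constant. Assumption 2.1 holds for $L\le cn/\log n$. The asymptotic coverage of $H_\alpha^+$ is then at least $1-\alpha$, uniformly over $\Theta^\circ$. The corresponding statement of WK requires $L=O((n/\log n)^{1/3})$. □

**Example 5.4 (Chernoff–Hellinger phase).** Let $p=a\log n/n$ and $q=b\log n/n$, with $L$ fixed. Theorem 5.1(ii) applies for all fixed positive $a\ne b$, including values on the exact recovery threshold. WK require $(\sqrt a-\sqrt b)^2\ge48L_n^2(L_n-1)$.

For $k$ equal classes, put $g=(\sqrt a-\sqrt b)^2/k$. Throughout the range $0<g<1$, where exact recovery is impossible,

$$
\big|P(\theta_0\in H_\alpha)-(1-\alpha)\big|\le n^{-\min(g,1-g)/16+o(1)},\qquad\log|H_\alpha|=n^{1-g+o_P(1)}.\qquad\Box
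$$

**Example 5.5 (Kesten–Stigum phase).** Let $p=a_n/n$ and $q=b_n/n$, with $a_n\asymp b_n=o(\log n)$. Then $\Lambda\sim(\sqrt{a_n}-\sqrt{b_n})^2$. Suppose that $\theta_0$ has at least two classes and that $\Lambda/(L\log L)\to\infty$, however slowly. Then the coverage of $H_\alpha$ tends to $1-\alpha$.

For constant $a_n$, $b_n$ and $L$ satisfying Assumption 2.1, the upper limit of the coverage error is at most $e^{-c\Lambda/L}$. In this setting WK enlarge the credible set by a Hamming radius proportional to $n$. □

### 5.3 Uniform priors

**Proposition 5.6.** *There are constants $a>b>0$ with the following property. Let $p=a\log n/n$ and $q=b\log n/n$, and let $\theta_0$ have class sizes $15n/32$ and $17n/32$, where $32$ divides $n$. Put the uniform prior on the two-class partitions with sizes in $[7n/16,9n/16]$. Then $P(\theta_0\in H_\alpha^+)\to0$ for every fixed $\alpha\in(0,1)$.*

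This is the prior of WK with $L_n=2$, conditioned on two classes. For the same data and a prior as in Assumption 2.2 with $L=5$, the coverage tends to $1-\alpha$. The proof is in Appendix A.4.

## Appendix A Estimates for the local fields

The upper bounds below remain valid when one vertex is added or deleted. They use only that the class sizes are within $R+1$ of $m^0$.

### A.1 Proof of Lemma 4.2

*Part 1.* Let $t_{ab}$ be the maximiser in the definition of $J$ for the pair $(a,b)$. By Lemma B.1, the function being maximised is comparable to $(m_a^0+m_b^0)I\,t(1-t)$. Hence $t_{ab}\in[c,1-c]$. For $z_i=a$,

$$
E_ze^{tx_i(b)}=\Big(\frac{m_b+1}{m_a}\Big)^te^{m_b\psi(t)+(m_a-1)\psi(1-t)}.
$$

At $t=t_{ab}$ this is at most $CL\varepsilon$, because $IR\le1$.

The fields of the vertices in a set $D$ become independent if we omit the edges inside $D$. Omitting or restoring an edge changes the relevant expectations by a factor of at most $e^{CI}$. For $|D|\le2R$ and $b_i\ne z_i$, we thus have

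$$
E_z\prod_{i\in D}e^{t_{z_ib_i}x_i(b_i)}\le(CL\varepsilon)^{|D|}.\tag{A.1}
$$

For $t\in[c,1-c]$, we have $\min(1,e^x)\le e^{tx-c|x|}$. It follows that, for integers $j\ge1$,

$$
(u_i+u_i^2)^j\le(Ckj)^{6j}\sum_{b\ne z_i}e^{t_{z_ib}x_i(b)}.
$$

This gives $E_zu_i\lesssim\varepsilon$. Now expand the $s$th power of $\sum_i(u_i+u_i^2)$, where $s=8r$. At most $n^ds^s$ terms involve exactly $d$ vertices. By (A.1), each has expectation at most $(Cks)^{6s}(CL^2\varepsilon)^d$. Summing over $d\le s$ and taking the $s$th root gives $\|U\|_{8r}\lesssim N$.

*Part 2.* Flipping the edge $ij$ changes $A$ by $\lesssim|\lambda|(u_i+u_j)$. Lemma B.3 therefore gives $\|A-E_zA\|_{2r}\lesssim\|\sqrt U\|_{2r}\lesssim\sqrt N$.

By (4.6), Taylor's formula and Lemma B.1,

$$
\big|E_z\phi(x_j)-E_z\phi(x_j^{(i)})\big|\lesssim\varepsilon/n.\tag{A.2}
$$

So deleting a vertex changes the mean of $A$ by $\lesssim\varepsilon$, and the same is then true of moving it to another class. Two size vectors $m,m'$ occurring in $\mathcal A$ are joined within $\mathcal A$ by at most $k|m-m'|$ moves.

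*Part 3.* Add a vertex, give it label $a$ with probability $(m_a^0+1)/(n+k)$, and generate its edges accordingly. The conditional law of its label given the graph is $\mu_{n+1}^0$. By (4.1),

$$
\sum_a(m_a^0+1)\,E[\xi_{n+1}\mid z_{n+1}=a]=0.
$$

Apply (A.2), deleting another vertex of class $a$. The $a$th expectation differs by $\lesssim\varepsilon/n$ from $E\xi_i$ for a vertex $i$ of class $a$ in the original graph. Since $|E\xi_i|\lesssim\varepsilon$, the claim follows.

*Part 4.* The upper bounds follow from Part 1. For the lower bounds, let $(a,b)$ attain $J$, take $i$ in class $a$, and put $x=x_i(b)$. Then $Ee^{tx}\ge\varepsilon/L$ for all $t\in[0,1]$.

Under the law tilted by $e^{tx}$, the mean of $x$ is at most $\log L-c\Lambda/L$ at $t=0$, and at least $c\Lambda/L-\log L$ at $t=1$. So for some $t\in[0,1]$ it equals $y=1+\log k$. The tilted variance $\sigma^2$ lies between $c\Lambda/L$ and $C\Lambda$, and the random summands of $x$ are independent and bounded by $K$.

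By the Berry–Esseen theorem, the interval $[y,y+C']$ has tilted probability at least $1/\sigma$ for a suitable constant $C'$. Thus

$$
P(x\ge y)\ge\frac{\varepsilon\,e^{-y-C'}}{L\sigma}\gtrsim\varepsilon.
$$

On this event $\phi_{(1,0)}(x_i)\ge1$, and (4.1) gives $\xi_i\le-x+\log k\le-1$. Summing over class $a$ completes the proof. □

### A.2 Proof of Lemma 4.3

Fix $z$ and $\tau$. Write $B=B(z,R)$, $F=F_\tau$ and $D(y)=\{i:y_i\ne z_i\}$. Let $\mu$ be the probability measure on $B$ proportional to $e^{S_\tau}$, and let $\mu^0=\bigotimes_i\mu_i^0$. For $y\in B$, define $Q$ by

$$
S(y)-S(z)=\sum_{i\in D}x_i(y_i)+Q(y).
$$

The term $Q(y)$ has two parts. The first is a linear combination of the $Y_{ij}$ with $i,j\in D$, with coefficients bounded by two. The second comes from the factorials, is non-random, and has size at most $CL|D|^2/n\le CI|D|^2$.

With $g_s=\mu^0(e^{sQ}1_B)$, we have

$$
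F=\log g_\beta,\qquad d\mu/d\mu^0=e^{\beta Q-F}1_B.
$$

*Relative entropy.* Put $\bar N=CL^2N$. By (A.1) and a union bound,
$$E_z\mu^0(|D|\ge d)\le\bar N^d/d!\qquad(d\le2R).$$
For each $y$, the weight $\mu^0(y)$ is regular. Since $CI|D|\le1$ on $B$, Lemma B.2(1) gives, for $|s|\le4$,

$$
E_zg_s\le E_z\mu^0\big(e^{CI|D|^2}1_B\big)\le e^{CI\bar N^2}+\sum_{d\ge20\bar N}\frac{(e\bar N)^d}{d!}\le e^{CI\bar N^2}+1.
$$

By Markov's inequality, $\|\log^+g_s\|_{2r}\lesssim1+N\varepsilon\le2N\eta$.

We have $\mu^0(B)\ge1/2$ outside an event of probability $2e^{-R}$, and always $-\log\mu^0(B)\le Cn^2$. Hence $\|\log\mu^0(B)\|_{2r}\le C$. The Cauchy–Schwarz and Jensen inequalities give

$$
-F\le\log g_{-\beta}-2\log\mu^0(B),\qquad\mathrm{KL}:=\mathrm{KL}(\mu\,\|\,\mu^0)\le\log g_{2\beta}-2F.
$$

Thus $\|F\|_{2r}+\|\mathrm{KL}\|_{2r}\lesssim N\eta$, which proves the first claim.

The entropy inequality gives $\mu|D|\le\mathrm{KL}+\log\mu^0(e^{|D|})\le\mathrm{KL}+2\mu^0|D|$. Since $\mu^0|D|\le CU$, we also obtain

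$$
\big\|\,\mu|D|+\mu^0|D|\,\big\|_{2r}\lesssim N.\tag{A.3}
$$

*Concentration.* Flipping the edge $ij$ changes $\beta Y_{ij}$ by $s=\pm\beta\lambda$. Put

$$
\sigma=1_{y_i=y_j}-1_{z_i=z_j},\qquad\sigma_i=1_{y_i=z_j}-1_{z_i=z_j},\qquad\sigma_j=1_{z_i=y_j}-1_{z_i=z_j}.
$$

The resulting change in $F$ is exactly

$$
\nabla_{ij}F=\log\mu(e^{s\sigma})-\log\mu^0(e^{s(\sigma_i+\sigma_j)}).
$$

Unless both $i$ and $j$ lie in $D$, the two integrands equal $e^{s\sigma_i}+e^{s\sigma_j}-1$. Writing $\mu_i$ for the marginals of $\mu$, we find

$$
|\nabla_{ij}F|\le C|\lambda|\Big(\|\mu_i-\mu_i^0\|_{\rm TV}+\|\mu_j-\mu_j^0\|_{\rm TV}+\mu(i,j\in D)+\mu^0(i,j\in D)\Big).
$$

As $\mu^0$ is a product measure, Pinsker's inequality and superadditivity of relative entropy give $\sum_i\|\mu_i-\mu_i^0\|_{\rm TV}^2\le\mathrm{KL}$. Moreover, $\mu(i,j\in D)^2\le\mu(i\in D)\mu(j\in D)$, and likewise for $\mu^0$. In the notation of Lemma B.3,

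$$
\Gamma(F)\le CI\big(n\,\mathrm{KL}+(\mu|D|)^2+(\mu^0|D|)^2\big).
$$

Hence $\|\Gamma(F)\|_r\lesssim N\eta$. Since $|\nabla_{ij}F|\le C$ and $N\eta\ge1$, Lemma B.3 proves the second claim.

*Dependence on the sizes.* We use the cavity method. Let a tilde denote quantities computed after vertex $1$ is deleted, with the same radius $R$. For $y$ in the support of $\tilde\mu$,

$$
S(b,y)-S(z)=\tilde S(y)-\tilde S(\tilde z)+x_1(b)+\Delta_b(y),\tag{A.4}
$$

where

$$
\Delta_b(y)=\sum_{j\in D(y)}Y_{1j}(1_{y_j=b}-1_{z_j=b})+\log\frac{m_b(y)+1}{m_b(\tilde z)+1}.
$$

The edges at vertex $1$ are independent of $\tilde\mu$. Lemma B.1 gives $E_z(e^{\pm2\Delta_b(y)}-1)^2\le CI|D(y)|$. By (A.3) for $\tilde\mu$,

$$
E_z\tilde\mu\big(e^{2|\Delta_b|}-1\big)\lesssim\sqrt\varepsilon.\tag{A.5}
$$

The ball $B$ lies between $\{z_1\}\times\tilde B$ and $[k]\times\tilde B$. Therefore

$$
\log\tilde\mu(e^{\beta\Delta_{z_1}})\le\Psi_\tau-\tilde\Psi_\tau\le\phi_\tau(x_1)+\max_b\log\tilde\mu(e^{\beta\Delta_b}),
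$$

and so $E_z|\Psi_\tau-\tilde\Psi_\tau|\lesssim\sqrt\varepsilon$. The mean of $\tilde\Psi_\tau$ does not depend on $z_1$. Thus moving one vertex changes the mean of $\Psi_\tau$ by $\lesssim\sqrt\varepsilon$. Combined with Lemma 4.2(2), this proves the third claim. □

### A.3 Stability of the rank

**Lemma A.1.** *Let $\mathcal U$ be as in (5.1), and let $z,z'\in\mathcal A$. The Wasserstein distance between the law of $\mathcal U(z)$ under $P_z$ and that of $\mathcal U(z')$ under $P_{z'}$ is $\lesssim\zeta^{-1}\sqrt\varepsilon\,|m(z)-m(z')|$.*

*Proof.* Take $\tau=(1,0)$. By Corollary 3.2, we may replace $B$ by $[k]\times\tilde B$ at negligible cost. By (A.4), the resulting measure is proportional to $\mu_1^0(b)\tilde\mu(y)e^{\Delta_b(y)}$. Its total variation distance to $\delta_{z_1}\otimes\tilde\mu$ is at most
$$Cu_1+\sum_b\tilde\mu|e^{\Delta_b}-1|.$$

For $b=z_1$, deleting vertex $1$ changes the integrand in (5.1) by at most $|\Delta_b|/\zeta$. Hence (A.5) gives $E_z|\mathcal U-\tilde{\mathcal U}|\lesssim\sqrt\varepsilon/\zeta$. The law of $\tilde{\mathcal U}$ does not depend on $z_1$, and the law of $\mathcal U$ depends only on the class sizes. The claim follows by moving one vertex at a time. □

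### A.4 Proof of Proposition 5.6

Let $a=be^{\lambda_0}$, where $\lambda_0\in(0,1)$ is a small constant chosen below. Then $\lambda\to\lambda_0$, and

$$
\psi(t)/q\to e^{\lambda_0t}-1-t(e^{\lambda_0}-1)
$$

uniformly on $[0,1]$, together with two derivatives. So $J/\log n$ has a positive limit proportional to $b$. Choose $b$ such that this limit is $3/4$. Then $N=n^{1/4+o(1)}$ and $\Lambda^C=n^{o(1)}$.

For the uniform prior, the factorial terms disappear from $S$ and from the fields. Corollary 3.2, Lemma 4.2(1)–(2) and the estimates of Appendix A.2 remain valid, since their proofs only bound those terms.

Because $I\bar N^2\to0$, the calculation for $g_s$, with both sides of Lemma B.2(1), gives $E\mu^0((e^Q-1)^21_B)\to0$. So the posterior is within total variation distance $o_P(1)$ of the law induced by $\mu^0$, and $Q\to0$ in probability under $\mu^0$.

Under $\mu^0$, the sum $\sum_ix_i(y_i)$ has mean $-W(z_0)$ and variance at most $CU$. Also, $W(z_0)=EW+O_P(n^{o(1)}\sqrt N)$. It therefore suffices to prove

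$$
EW\le-Nn^{-o(1)}.\tag{A.6}
$$

Indeed, (A.6) implies $\Pi(S>S(z_0)+1\mid X)\to1$ in probability, and this excludes $\theta_0$ from $H_\alpha^+$.

Let $x$ be the log-likelihood ratio of class $2$ against class $1$ for an added vertex. Let $E_1$ and $E_2$ denote expectation under these two labels. The value of $\xi$ is $-xe^x/(1+e^x)$ for label $1$, and $x/(1+e^x)$ for label $2$. Since $E_2[\,\cdot\,]=E_1[e^x\,\cdot\,]$, bound (A.2) gives

$$
EW=(m_2^0-m_1^0)\,E_1\frac{xe^x}{1+e^x}+o(1)=\frac N{16}\,\hat E g(x)+o(1).
$$

Here $t=t_{12}$, the expectation $\hat E$ is $E_1$ tilted by $e^{tx}$, and

$$
g(x)=\frac{x\,e^{(1/2-t)x}}{2\cosh(x/2)}.
$$

Under $\hat E$, the variable $x$ has mean zero and variance $\sigma^2\asymp\log n$. Up to a shift, it is $\lambda$ times a sum of independent Bernoulli variables. For such a sum with variance $s^2$, the point probabilities differ uniformly by $O(s^{-2})$ from the matching normal density (see Pitman, 1997). Summing over the lattice that supports $x$, we get

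$$
\sigma\sqrt{2\pi}\,\hat Eg(x)=\lambda\sum_xg(x)+o(1)=\int g+O(\lambda_0^2)+o(1).
$$

The last step is the midpoint rule, since $\int|g''|$ is bounded uniformly for $t\in[c,1-c]$.

For large $n$, we have $\psi'(1/2)\le-cq\lambda_0^3$ and $\psi''\le Cq\lambda_0^2$. The number $t$ minimises $m_2^0\psi(t)+m_1^0\psi(1-t)$, so $t-1/2\ge c\lambda_0$. Consequently,

$$
\int g=-\int\frac{x\sinh((t-1/2)x)}{2\cosh(x/2)}\,dx\le-c\lambda_0.
$$

For small $\lambda_0$ this dominates the term $O(\lambda_0^2)$, and (A.6) follows. □

## Appendix B Auxiliary lemmas

Let $q_t$ be the probability with log odds $\log(q/(1-q))+t\lambda$, so that $q_0=q$ and $q_1=p$.

**Lemma B.1.** *We have $|Y_e|\le|\lambda|$ and $I\le C$. If $s,t$ are bounded and $X_e$ is Bernoulli with mean $q_t$, then*

$$
cI\le\psi''(t)=\operatorname{Var}Y_e\le CI,\qquad|EY_e|+EY_e^2\le CI,\qquad|\log Ee^{sY_e}|\le CI|s|.
$$

*Proof.* The two values of $Y_e$ have opposite signs and differ by $|\lambda|$. We have $\log Ee^{sY_e}=\psi(t+s)-\psi(t)$ and $\psi''(t)=\lambda^2q_t(1-q_t)$. The latter varies by a bounded factor on bounded intervals. Since $\psi(0)=\psi(1)=0$, the derivative $\psi'$ vanishes somewhere in $[0,1]$, and $I=\psi''(t_*)/4$ for some $t_*\in[0,1]$. All claims follow. □

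Call a positive function $\omega$ of the graph a *regular weight* if flipping one edge changes $\log\omega$ by at most $C|\lambda|$. Let $E_\omega$ denote expectation under the law proportional to $\omega\,dP_z$, for any labelling $z$.

**Lemma B.2.** *Let $\omega$ be a regular weight.*

1. *For bounded constants $s_e$, we have $\big|\log E_\omega\exp\sum_es_eY_e\big|\le CI\sum_e|s_e|$.*
2. *Condition on the edges outside a set $\mathcal B$. For $e\in\mathcal B$, let $f_e$ be determined by those edges, with $f_e(0)=0$ and $|f_e'|,|f_e''|\le b_e$ on $[-|\lambda|,|\lambda|]$. Then, conditionally,*
$$
E_\omega\Big(\sum_{e\in\mathcal B}f_e(Y_e)\Big)^2\le CI\sum_eb_e^2+C\Big(I\sum_eb_e\Big)^2.
$$

*Proof.* Given all other edges, $X_e$ has mean $q_t$ for some $|t|\le C$. By averaging, the same holds given any subset of the other edges. Reveal the edges one at a time and apply Lemma B.1. This proves the first claim.

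For the second, Taylor's formula bounds the conditional mean of $f_e(Y_e)$ by $CIb_e$ in absolute value, and its conditional second moment by $CIb_e^2$. Split the sum into its martingale and predictable parts. □

The last lemma is a discrete form of the moment iteration of Aida and Stroock (1994). Let $\nabla_eF$ be the change in $F$ when the edge $e$ is flipped. Put

$$
\Gamma(F)=I\lambda^{-2}\sum_e(\nabla_eF)^2,\qquad b(F)=\max_e|\nabla_eF|.
$$

**Lemma B.3.** *If $s\ge2$ is a power of two, then under any $P_z$,*

$$
\|F-E_zF\|_s\le Cs\big(\|\sqrt{\Gamma(F)}\|_s+\|b(F)\|_s\big).
$$

*Proof.* The Efron–Stein inequality and Lemma B.1 give $\operatorname{Var}G\le CE_z\Gamma(G)$ for every $G$. This settles the case $s=2$.

Write $a_s$ for the left side of the claim and $b_s$ for the bracket on the right. For $s\ge4$, take $G=(F-E_zF)^{s/2}$. The mean value theorem and Hölder's inequality give

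$$
a_s^s\le a_{s/2}^s+Cs^2b_s^2(a_s+b_s)^{s-2}.
$$

If $a_s\ge C'sb_s$ for a large constant $C'$, the last term is at most $a_s^s/2$. Thus $a_s\le\max(2^{1/s}a_{s/2},\,C'sb_s)$. Iterating proves the claim, because the product of the factors $2^{1/s}$ is at most two. □
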